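\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}

\title{\textbf{Minimal control duration for the extinction of a two-sex population: a greatest common divisor of the fertile ages}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long one must act on a nonlinear two-sex population, structured by age and space, for it to die out in finite time, possibly long after the control has stopped. Males and females are assumed to be fertile on two age intervals that stay away from age zero. The answer is governed by a greatest common divisor $g$ of these intervals, which Euclid's algorithm computes.

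The first result concerns a control on the males alone, when there are no births where the weighted male density is nonpositive. We give an explicit duration $T_*$. Above it, a large negative constant control extinguishes the population. At or below it, for positive initial data, no $L^2$ control does.

The second result gives the minimal durations for controls that act on the juveniles of one or both sexes and keep the older densities nonnegative. With both sexes controlled at ages $(a_1,a_2)$, the life span $A$ in the known duration $A-(a_2-a_1)$ is replaced by $g$. For fertile intervals of small width $w$, the number $g$ is of order $\sqrt w$ if the ratio of their centres is badly approximable, and stays away from zero if this ratio is rational.
\end{abstract}

\noindent\textbf{Key words}: two-sex population dynamics, minimal control duration, finite-time extinction, method of characteristics, Euclid's algorithm.\\
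\textbf{AMS subject classifications.} 93B05, 92D25, 35Q92, 11A05.

\section{Introduction and Main results}

We consider the model of Simpor\'e and Traor\'e \cite{ST}, and we let it evolve after the controls have been switched off:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
m_t+m_a-K_m\Delta m+\mu_m m=\chi_{\Xi}v_m&\text{in }Q_A\times(0,\infty),\\
f_t+f_a-K_f\Delta f+\mu_f f=\chi_{\Xi'}v_f&\text{in }Q_A\times(0,\infty),\\
m=f=0&\text{on }\partial\Omega\times(0,A)\times(0,\infty),\\
m(x,a,0)=m_0,\quad f(x,a,0)=f_0&\text{in }Q_A,\\
m(x,0,t)=(1-\gamma)N,\quad f(x,0,t)=\gamma N&\text{in }\Omega\times(0,\infty),\\
N=\int_0^A\beta(a,M)f\,da,\quad M=\int_0^A\lambda(a)m\,da&\text{in }\Omega\times(0,\infty).
\end{array}\right.
\end{equation}
The habitat $\Omega$ is a bounded connected open set of class $C^2$, in any dimension. The life span is $A$, and $Q_A=\Omega\times(0,A)$. The unknowns $m$ and $f$ are the male and female densities, $N$ is the density of births, $K_m,K_f>0$ and $0<\gamma<1$. The controls act in
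\[
\Xi=\omega\times(a_1,a_2)\times(0,T),\qquad \Xi'=\omega'\times(a_1,a_2)\times(0,T),
\]
where $\omega,\omega'\subset\Omega$ are nonempty open sets and $0\le a_1<a_2\le A$. We call $T>0$ the \emph{duration}. The controls \emph{extinguish} the population if there is a finite time $\tau$ such that $m(t)=f(t)=0$ for all $t\ge\tau$.

We make the following assumptions.
\begin{itemize}
\item[$(H_1)$] $\mu_m,\mu_f\in L^1_{loc}([0,A))$ are nonnegative, and $\int_0^A\mu_m=\int_0^A\mu_f=+\infty$.
\item[$(H_2)$] $\lambda\in C([0,A])$ and $\beta\in C([0,A]\times\R)$ are nonnegative and bounded, and $\beta(a,0)=0$.
\item[$(H_3)$] There are two \emph{fertile windows} $I_m=[c_1,c_2]$ and $I_f=[d_1,d_2]$, with $0<c_1<c_2\le A$ and $0<d_1<d_2\le A$. The function $\lambda$ is positive on $(c_1,c_2)$ and zero outside $I_m$. The function $\beta$ is positive on $(d_1,d_2)\times(0,\infty)$ and zero for $a\notin I_f$.
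\end{itemize}
For the first half of Theorem \ref{t1} we also assume
\begin{itemize}
\item[$(H_4)$] $\beta(a,p)=0$ for $p\le0$.
\end{itemize}
For instance, $\beta(a,p)=\beta_1(a)p_+/(1+p_+)$ satisfies $(H_4)$ and is allowed in \cite{ST}. The initial data are always nonnegative elements of $L^2(Q_A)$. They are called \emph{positive} if $m_0,f_0>0$ a.e.

Let $\mathcal L$ be the group of linear forms $\ell(y,z)=iy+jz$ with $i,j\in\Z$, and let $R=I_m\times I_f$. We define the \emph{greatest common divisor of the fertile windows} by
\begin{equation}\label{gcd}
g=\min\Big\{\max_R\ell\ :\ \ell\in\mathcal L,\ \ell>0\text{ on }R\Big\}.
\end{equation}
If the windows were two integer points, this would be B\'ezout's characterization of their greatest common divisor. The minimum is attained and is given by Euclid's algorithm (Proposition \ref{euclid}). One has $0<g\le\min\{c_2,d_2\}\le A$, and $g=\min\{c_2,d_2\}$ when the windows meet.

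Our main results are as follows.

\begin{theorem}\label{t1}
Assume $(H_1)$--$(H_3)$, $v_f=0$ and $a_1<c_2$. Put
\[
t_0=\max\{c_1-a_2,0\},\qquad T_*=g-(c_2-a_1)+t_0 .
\]
\begin{itemize}
\item[(1)] Assume also $(H_4)$, and let $T>T_*$. For all initial data there is $U>0$ such that every $v_m\in L^2(\Xi)$ with $v_m\le-U$ extinguishes the population. The time $\tau$ can be chosen depending only on $A,T,a_1,a_2,I_m,I_f$.
\item[(2)] Let $T\le T_*$. For all positive initial data and every $v_m\in L^2(\Xi)$, one has $f(t)\ne0$ for all $t\ge0$.
\end{itemize}
\end{theorem}

No sign is imposed on $m$ in Theorem \ref{t1}, as in \cite{ST}. In the next result the controls act on juveniles. They are called \emph{admissible} if $m$ and $f$ are nonnegative at all ages $a>a_2$.

\begin{theorem}\label{t2}
Assume $(H_1)$--$(H_3)$ and $a_2\le\min\{c_1,d_1\}$. Put
\[
\Gamma=\begin{cases}
g&\text{if both sexes are controlled},\\
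\min\{c_2,\ g+|I_m|\}&\text{if only the males are controlled},\\
\min\{d_2,\ g+|I_f|\}&\text{if only the females are controlled}.
\end{cases}
\]
\begin{itemize}
\item[(1)] If $T>\Gamma-(a_2-a_1)$, then for all initial data there are admissible $L^2$ controls that extinguish the population.
\item[(2)] If $T<\Gamma-(a_2-a_1)$ and the initial data are positive, there are none.
\end{itemize}
\end{theorem}

The third result shows that a short control must be paid for by a long wait. It also shows that below $T_*$ even approximate extinction can be impossible. We fix a positive first Dirichlet eigenfunction $\varphi$ of $\Omega$.

\begin{theorem}\label{t3}
Assume $(H_1)$--$(H_3)$, $v_f=0$ and $a_1<c_2$. Put $L=T+c_2-a_1-t_0$, so that $L-g=T-T_*$.
\begin{itemize}
\item[(1)] If the initial data are positive and $f(\tau)=0$ for some $v_m\in L^2(\Xi)$, then
\[
\tau\ge A+t_0+\frac{c_2d_2}{L}-c_2-d_2 .
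\]
\item[(2)] Let $T<T_*$, and let $c_2/d_1$ and $c_1/d_2$ be irrational. Let $\beta=\rho\beta_0$, where $\beta_0$ is nondecreasing in $p\ge0$. There are $\rho_0,\kappa>0$ such that, if $\rho\ge\rho_0$ and $m_0,f_0\ge\varphi$, then
\[
\|f(t)\|_{L^2(Q_A)}\ge\kappa\qquad\text{for all }t\ge0\text{ and all }v_m\in L^2(\Xi).
\]
\end{itemize}
\end{theorem}

When the windows are narrow, these durations depend on the arithmetic of the two ages of reproduction.

\begin{proposition}\label{narrow}
Let $y_0,z_0>0$, $I_m=[y_0-w,y_0+w]$ and $I_f=[z_0-w,z_0+w]$, and let $w\to0^+$.
\begin{itemize}
\item[(1)] If $y_0/h$ and $z_0/h$ are coprime integers for some $h>0$, then $g\to h$. If $z_0/y_0$ is irrational, then $g\to0$.
\item[(2)] Let $\nu\ge1$ and $\kappa>0$. If $|iy_0+jz_0|\ge\kappa(|i|+|j|)^{-\nu}$ for all $(i,j)\in\Z^2\setminus\{0\}$, then
\[
C^{-1}w^{\nu/(\nu+1)}\le g\le Cw^{1/(\nu+1)} .
\]
\end{itemize}
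In particular, $g$ is of order $\sqrt w$ if $z_0/y_0$ is badly approximable, and $g=w^{1/2+o(1)}$ for almost every ratio.
\end{proposition}

\begin{remark}
Take $A=14$, $I_m=[9,10]$, $I_f=[13,14]$ and $(a_1,a_2)=(0,2)$. Then $g=5$, attained by $\ell=z-y$. The results of \cite{ST} ask for $T>12$. Here $T_*=2$, and the three thresholds of Theorem \ref{t2} are $3$, $4$ and $4$.

The mechanism is visible in this example. Suppose that nobody is born during $[0,5]$. Then there are no fathers during $[10,14]$ and no mothers during $[14,18]$, so nobody is born during $[10,18]$. The next gap in the births covers $[20,31]$. It is longer than $c_2$, so it never closes.
\end{remark}

In practice one wants to know when a campaign against a pest may be stopped. The study \cite{ST} is motivated by releases of sterile male mosquitoes. If $m$ is read as the excess of wild males over sterile ones, then Theorem \ref{t1}-(1) describes a release at a constant rate, and $(H_4)$ is the idealization that no offspring is produced where sterile males prevail. Theorem \ref{t2} does not rely on this reading.

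The closest earlier work is \cite{ST}, together with its version without diffusion \cite{TSST}. There, for nested control windows starting before female fertility, both densities are brought to zero at any time $T>A-(a_2-a_1)$. The same duration is given for removing the females by a control on the females. For $a_1=0$, a control on the males removes those older than any given $\varrho>0$. The authors observe that the whole population disappears one life span after the removal of the females. Their time comes from the linear one-sex theory of Maity, Tucsnak and Zuazua \cite{MTZ}. A sharp null control time for a linearized one-sex model was obtained recently by Olive \cite{Ol}. In these works the target is reached when the control stops. We allow it to be reached later, and we do not claim null controllability at time $T$ itself. To our knowledge, the minimal duration had not been determined for \eqref{sys}.

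That unequal ages of reproduction may leave one sex short of partners is familiar in demography; see \cite{Sch}. In ordinary differential models, a release can be stopped once an Allee threshold is crossed, and extinction is then asymptotic; see \cite{GS}. The thresholds of Theorems \ref{t1} and \ref{t2}, in contrast, do not depend on the size of the population or of its vital rates.

Our method is to follow the set of times at which births occur. This set obeys a monotone rule, of the type studied for Boolean delay equations \cite{GZC} and cellular automata \cite{To,BSU}. The growth of sufficiently long gaps for disjoint windows is a one-dimensional analogue of Toom's erosion criterion \cite{To}. What we need is the exact critical length, and we show that it is $g$. The lower bound rests on a lineage that jumps over the gap, which we build with the usual shortest-path device for difference constraints. Theorem \ref{t3}-(1) adapts the counting argument of the Frobenius coin problem \cite{RA}. Removing cohorts along characteristics is the technique of \cite{MTZ,ST}.

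Section 2 solves an auxiliary problem on the real line and relates it to \eqref{sys}. Theorems \ref{t1}, \ref{t2} and \ref{t3} are proved in Sections 3, 4 and 5.

\section{An auxiliary problem for the birth times}

A set $Z\subset\R$ is called \emph{barren} if
\begin{equation}\label{rule}
t-I_m\subset Z\ \Longrightarrow\ t\in Z,\qquad\qquad t-I_f\subset Z\ \Longrightarrow\ t\in Z .
\end{equation}
An open set $V\subset\R$ is called \emph{self-sustaining} if, for each $t\in V$, there are $y\in I_m$ and $z\in I_f$ with $t-y\in V$ and $t-z\in V$. Since $V$ is open, such ages $y$ and $z$ then form sets of positive measure.

\subsection{Euclid's algorithm for two intervals}

Start with the forms $\ell_1=y$ and $\ell_2=z$. As long as one of them is strictly larger than the other at every point of $R$, subtract the smaller from the larger.

\begin{proposition}\label{euclid}
The algorithm stops. The final forms are a basis of $\mathcal L$, and
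\[
g=\min\{\ell_1(c_2,d_1),\ \ell_2(c_1,d_2)\}.
\]
Define $\deg(i\ell_1+j\ell_2)=i+j$ in this basis. Then $\deg y\ge1$, $\deg z\ge1$, and
\begin{equation}\label{key}
\deg\ell\ge1\quad\Longrightarrow\quad\max_R\ell\ge g .
\end{equation}
\end{proposition}

\begin{proof}
The following properties hold initially and are preserved by each step:
\begin{itemize}
\item $\ell_1,\ell_2$ form a basis of $\mathcal L$, and they are positive on $R$;
\item $y$ and $z$ are combinations of $\ell_1,\ell_2$ with nonnegative integer coefficients;
\item $\ell_1=py-qz$ and $\ell_2=q'z-p'y$, with integers $p,q'\ge1$ and $p',q\ge0$.
\end{itemize}
At a fixed rational point of $R$, the values of $\ell_1+\ell_2$ are positive, have a common denominator and decrease strictly. So the algorithm stops. As $R$ is connected, there is then $\zeta\in R$ with $\ell_1(\zeta)=\ell_2(\zeta)>0$, and
\begin{equation}\label{zeta}
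\ell(\zeta)=\ell_1(\zeta)\deg\ell\qquad\text{for all }\ell\in\mathcal L .
\end{equation}
Hence every form that is positive on $R$ has degree at least $1$. This applies to $y$ and $z$.

At the corner $\zeta_1=(c_2,d_1)$, the form $\ell_1$ is maximal and $\ell_2$ is minimal, so $\ell_1(\zeta_1)\ge\ell_2(\zeta_1)$. The same holds at $\zeta_2=(c_1,d_2)$ with the roles exchanged. Put $g_0=\min\{\ell_1(\zeta_1),\ell_2(\zeta_2)\}$.

Let $\ell=i\ell_1+j\ell_2$ with $i+j\ge1$. Then $i\ge1$ or $j\ge1$. If $i\ge1$, the identity
\[
\ell=\ell_1+(i-1)(\ell_1-\ell_2)+(i+j-1)\ell_2
\]
gives $\ell(\zeta_1)\ge\ell_1(\zeta_1)$. If $j\ge1$, we obtain $\ell(\zeta_2)\ge\ell_2(\zeta_2)$ in the same way. Thus $\max_R\ell\ge g_0$. The value $g_0$ is attained by $\ell_1$ or $\ell_2$, so $g=g_0$ and \eqref{key} holds.
\end{proof}

\subsection{The critical length of a gap}

The next two propositions show that $g$ is the critical length.

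\begin{proposition}\label{grow}
There is $\tau_0$, depending only on $I_m$ and $I_f$, such that every barren set containing $[s,s+g]$ contains $[s+\tau_0,\infty)$.
\end{proposition}

\begin{proof}
Let $Z$ be barren and $[l,r]\subset Z$. If $r-l\ge|I_m|$, the first rule in \eqref{rule} gives $[l+c_2,r+c_1]\subset Z$. The second rule acts similarly. By iteration, for integers $i,j\ge0$,
\begin{equation}\label{echo}
r-l\ge i|I_m|+j|I_f|\quad\Longrightarrow\quad[l+ic_2+jd_2,\ r+ic_1+jd_1]\subset Z .
\end{equation}

\textbf{Step 1: long gaps.} If $r-l\ge c_2$, the intervals $[l,r]$ and $[l+c_2,r+c_1]$ meet, so $[l,r+c_1]\subset Z$. Repeating this gives $[l,\infty)\subset Z$. Only the first rule was used. The second rule gives the same conclusion if $r-l\ge d_2$.

\textbf{Step 2: growth of the gap.} Let $\ell$ attain the minimum in \eqref{gcd}. If its coefficients are nonnegative, then $g\ge\min\{c_2,d_2\}$ and Step 1 applies. Otherwise, after exchanging the windows if necessary, $\ell=py-qz$ with $p,q\ge1$. Then
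\[
\delta:=\min_R\ell=pc_1-qd_2>0,\qquad g=pc_2-qd_1=p|I_m|+q|I_f|+\delta .
\]
Suppose $r-l\ge g$. By \eqref{echo}, $Z$ contains $[l+qd_2,r+qd_1]$ and $[l+pc_2,r+pc_1]$. Since $l+pc_2\le r+qd_1$, it contains $[l+qd_2,r+pc_1]$. This interval has length $r-l+\delta$. Starting from $[s,s+g]$ and repeating this $\lceil c_2/\delta\rceil$ times, we reach an interval to which Step 1 applies.
\end{proof}

\begin{proposition}\label{line}
There are integers $P_m,P_f\ge1$ and a nondecreasing real sequence $(s_n)_{n\in\Z}$ such that
\[
s_0\le0,\qquad s_1\ge g,\qquad s_n-s_{n-P_m}\in I_m,\qquad s_n-s_{n-P_f}\in I_f\qquad(n\in\Z).
\]
Consequently, for $s\in\R$ and $\eta>0$, the set
\[
V(s,\eta)=\bigcup_{n\in\Z}(s+s_n,\ s+s_n+\eta)
\]
is self-sustaining and unbounded above, and each of its points is smaller than $s+\eta$ or larger than $s+g$.
\end{proposition}

\begin{proof}
Put $P_m=\deg y$, $P_f=\deg z$ and
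\[
s_n=\inf\Big\{\max_R\ell\ :\ \ell\in\mathcal L,\ \deg\ell\ge n\Big\}.
\]
By \eqref{zeta}, $s_n\ge n\ell_1(\zeta)$. So $s_n$ is finite and tends to $+\infty$ with $n$. The sequence is clearly nondecreasing. The zero form gives $s_0\le0$, and \eqref{key} gives $s_1\ge g$.

The map $\ell\mapsto\ell+y$ is a bijection from $\{\deg\ell\ge n-P_m\}$ onto $\{\deg\ell\ge n\}$, and
\[
\max_R\ell+c_1\le\max_R(\ell+y)\le\max_R\ell+c_2 .
\]
Taking infima, we obtain $s_n-s_{n-P_m}\in I_m$. The map $\ell\mapsto\ell+z$ gives the other relation. The properties of $V(s,\eta)$ follow at once.
\end{proof}

\subsection{Narrow windows}

\begin{proof}[Proof of Proposition \ref{narrow}]
For $(i,j)\ne0$, write $\theta=iy_0+jz_0$ and $n=|i|+|j|$. By \eqref{gcd},
\[
g=\min\{\theta+nw:\ \theta>nw\}.
\]
A fixed pair with $\theta>0$ competes in this minimum for all small $w$. Hence $g$ tends to the infimum of the positive values of $\theta$. This infimum is $h$ in the rational case and $0$ in the irrational case, which proves (1).

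In case (2), $g\ge\min_{n\ge1}(\kappa n^{-\nu}+nw)$. Comparing $n$ with $w^{-1/(\nu+1)}$ gives $g\ge\min\{\kappa,1\}w^{\nu/(\nu+1)}$. For the upper bound, let $k$ be the largest integer with $k^{\nu+1}w<\kappa$. For small $w$, Dirichlet's approximation theorem gives a pair with $n\le k$ and $0<\theta\le C/k$. It satisfies $\theta\ge\kappa k^{-\nu}>nw$, so $g\le2\theta\le2C/k$. This proves (2).

Finally, the condition in (2) holds with $\nu=1$ for badly approximable ratios, and with every $\nu>1$ for almost every ratio \cite{Kh}.
\end{proof}

\subsection{Representation of the solution}

We omit the variable $x$. Let $\pi_m(a)=\exp(-\int_0^a\mu_m)$, and let $S_m(s)=e^{sK_m\Delta}$ be the Dirichlet heat semigroup. Solutions of \eqref{sys} are understood along characteristics:
\begin{equation}\label{rep}
m(a,t)=W_m(a,t)+\begin{cases}
\dfrac{\pi_m(a)}{\pi_m(a-t)}S_m(t)m_0(a-t)&\text{if }a>t,\\[3mm]
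(1-\gamma)\pi_m(a)S_m(a)N(t-a)&\text{if }a<t,
\end{cases}
\end{equation}
where
\begin{equation}\label{W}
W_m(a,t)=\int_0^{\min\{a,t\}}\frac{\pi_m(a)}{\pi_m(a-s)}S_m(s)(\chi_\Xi v_m)(a-s,t-s)\,ds .
\end{equation}
The same formulas hold for $f$, with $\pi_f,S_f,W_f$ and with $\gamma$ in place of $1-\gamma$. We call $\sigma=t-a$ the \emph{cohort}, and we put $b=\min\{c_1,d_1\}>0$.

\begin{proposition}\label{wp}
Assume $(H_1)$--$(H_3)$. For all $L^2$ controls, system \eqref{sys} has a unique solution $(m,f)\in C([0,\infty);L^2(Q_A))^2$, and $N\in C([0,\infty);L^2(\Omega))$. If $v_f=0$, then $f\ge0$ and $N\ge0$, and on bounded time intervals $\|N(t)\|_{L^2(\Omega)}$ is bounded independently of $v_m$.
\end{proposition}

\begin{proof}
At time $t$, the fertile individuals belong to cohorts $\sigma\le t-b$. Therefore \eqref{rep} and the last line of \eqref{sys} determine $N$ successively on $[0,b]$, $[b,2b]$, and so on, and
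\[
\|N(t)\|_{L^2(\Omega)}\le\sqrt A\,\|\beta\|_\infty\|f(t)\|_{L^2(\Omega\times I_f)} .
\]
The continuity of $m$ and $f$ follows from \eqref{rep}, since translations and heat semigroups are strongly continuous. The continuity of $N$ follows from $(H_2)$ and dominated convergence along subsequences for which $M$ converges a.e.

If $v_f=0$, nonnegativity is preserved at each step. Moreover $\|f(t)\|^2\le\|f_0\|^2+\int_0^t\|N(s)\|^2ds$, and Gronwall's lemma gives the bound.
\end{proof}

We use the following estimate for the Dirichlet heat kernel $k_s$ of a bounded connected $C^2$ domain; see \cite{DS} and \cite[Chapter 4]{Da}. For $0<s'<s''$ there is $C>0$ such that
\begin{equation}\label{IU}
C^{-1}\varphi(x)\varphi(x')\le k_s(x,x')\le C\varphi(x)\varphi(x')\qquad(x,x'\in\Omega,\ s'\le s\le s'').
\end{equation}
In particular, for $s>0$ the semigroups map nonzero nonnegative functions to positive ones.

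All our lower bounds concern the set
\[
\B=(-\infty,0)\cup\{t\ge0:\ N(t)\ne0\}.
\]

\begin{lemma}\label{surv}
Assume $(H_1)$--$(H_3)$. Suppose that the initial data are positive and that $N\ge0$. Let $V\subset\R$ be such that every $t\in V\setminus\B$ has the following properties.
\begin{itemize}
\item[(i)] $m(t)\ge0$ on $\Omega\times I_m$ and $f(t)\ge0$ on $\Omega\times I_f$.
\item[(ii)] The sets $\{a\in I_m: t-a\in V,\ W_m(a,t)=0\}$ and $\{a\in I_f: t-a\in V,\ W_f(a,t)=0\}$ have positive measure.
\end{itemize}
Then $V\subset\B$.
\end{lemma}

\begin{proof}
Suppose not, and choose $t\in V\setminus\B$ with $t<\inf(V\setminus\B)+b$. For $a$ in one of the two sets in (ii), we have $t-a\in\B$. By \eqref{rep} and \eqref{IU}, $m(a,t)>0$ a.e. in $\Omega$ for almost every $a$ in the first set. Likewise $f(a,t)>0$ for almost every $a$ in the second. By (i) and $(H_3)$, we obtain $M(t)>0$ a.e., and then $N(t)>0$ a.e. This contradicts $t\notin\B$.
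\end{proof}

\section{Proof of Theorem \ref{t1}}

In this section $v_f=0$, and we put $t_1=T+c_2-a_1$. Thus $t_1-t_0=g+T-T_*$.

For $c_1<a<c_2$, the integrand in \eqref{W} vanishes unless $(a,s)$ belongs to the open set
\[
D_t=\{(a,s):\ c_1<a<c_2,\ \ s>0,\ \ a_1<a-s<a_2,\ \ 0<t-s<T\}.
\]
The first three conditions allow exactly the values $s\in(t_0,c_2-a_1)$, and this interval is nonempty. Hence
\begin{equation}\label{infl}
D_t\ne\emptyset\quad\Longleftrightarrow\quad t_0<t<t_1 .
\end{equation}

\subsection{Proof of Theorem \ref{t1}-(1)}

We first show that the births can be stopped on almost the whole of $(t_0,t_1)$.

\begin{lemma}\label{stop}
Assume $(H_1)$--$(H_4)$. Let $T>0$, and let $J\subset(t_0,t_1)$ be a compact interval. For all initial data there is $U>0$ such that $N=0$ on $J$ whenever $v_m\le-U$ in $\Xi$.
\end{lemma}

\begin{proof}
Write $M=M^0+\int_0^A\lambda W_m\,da$. For $t\in J$ and $a\in I_m$, the semigroup in the second term of \eqref{rep} acts for a time between $\min\{c_1,\min J\}>0$ and $A$. By \eqref{IU} and Proposition \ref{wp},
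\[
M^0(t)\le C_0\varphi\qquad(t\in J),
\]
where $C_0$ does not depend on $v_m$.

By \eqref{IU} again, $S_m(s)\chi_\omega\ge\vartheta(s)\varphi$ for some positive continuous function $\vartheta$ on $(0,\infty)$. If $v_m\le-U$, it follows that
\[
\int_0^A\lambda(a)W_m(a,t)\,da\le-U\,H(t)\,\varphi,\qquad H(t)=\iint_{D_t}\lambda(a)\pi_m(a)\vartheta(s)\,da\,ds .
\]
The function $H$ is positive on $J$ by \eqref{infl}, and lower semicontinuous by Fatou's lemma. So $\inf_JH>0$. For $U\ge C_0/\inf_JH$ we obtain $M\le0$ on $\Omega\times J$, and $(H_4)$ gives $N=0$ there.
\end{proof}

Let $T>T_*$. Choose $J=[s,s+g]$ in the middle of $(t_0,t_1)$, and let $v_m\le-U$ as in the lemma. We claim that $Z=\{t\ge0:N(t)=0\}$ is barren.

If $t-I_f\subset Z$, then $f(t)=0$ on $\Omega\times I_f$, so $N(t)=0$. If $t-I_m\subset Z$, then $m(t)=W_m(t)\le0$ on $\Omega\times I_m$. Hence $M(t)\le0$, and $N(t)=0$ by $(H_4)$. This proves the claim.

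By Proposition \ref{grow}, $N(t)=0$ for $t\ge s+\tau_0$. By \eqref{rep}, $m(t)=f(t)=0$ for $t\ge A+\max\{T,s+\tau_0\}$. \qed

\subsection{Proof of Theorem \ref{t1}-(2)}

Let the initial data be positive, and let $v_m\in L^2(\Xi)$ be arbitrary. By Proposition \ref{wp}, $f\ge0$ and $N\ge0$. By \eqref{infl},
\begin{equation}\label{free}
W_m(t)=0\ \text{ and }\ m(t)\ge0\quad\text{on }\Omega\times I_m,\qquad\text{for all }t\ge0\text{ outside }(t_0,t_1).
\end{equation}
We also note that
\begin{equation}\label{last}
f(\tau)=0\quad\Longrightarrow\quad\B\subset(-\infty,\tau-A].
\end{equation}
Indeed, \eqref{rep} and the continuity of $N$ force $\tau\ge A$ and $N=0$ on $(\tau-A,\tau]$. Then $N$ vanishes at all later times, by steps of length $b$.

By \eqref{free}, Lemma \ref{surv} applies to $V=(-\infty,t_0]$, so this half-line lies in $\B$. Since $N$ is continuous, $(-\infty,t_0+\eta)\subset\B$ for some $\eta>0$.

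Now let $T\le T_*$, that is, $t_1\le t_0+g$. Take $V=V(t_0,\eta)$ from Proposition \ref{line}. Every point of $V\setminus\B$ is larger than $t_0+g$, hence larger than $t_1$. Since $V$ is self-sustaining, \eqref{free} shows that the hypotheses of Lemma \ref{surv} hold. Thus $V\subset\B$, and $\B$ is unbounded above. By \eqref{last}, $f(\tau)\ne0$ for every $\tau$. \qed

\section{Proof of Theorem \ref{t2}}

Put $l=-a_2$ and $r=T-a_1$, so that $r-l=T+a_2-a_1$. By \eqref{W}, the controls reach only the cohorts in $(l,r)$:
\begin{equation}\label{coh}
W_m(a,t)=W_f(a,t)=0\qquad\text{if }t-a\notin(l,r).
\end{equation}
The arguments of this section are symmetric in the two sexes. When only one sex is controlled, we therefore treat only the males.

\subsection{Proof of Theorem \ref{t2}-(1)}

We recall the null controllability of the heat equation \cite{FI,LR}. For every $\epsilon>0$ there is a bounded linear map $\Lambda:L^2(\Omega)\to L^2(\omega\times(0,\epsilon))$ such that the Dirichlet solution of
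\[
u_t-K_m\Delta u=\chi_\omega\Lambda u_0,\qquad u(0)=u_0,
\]
satisfies $u(\epsilon)=0$. The same holds with $K_f$ and $\omega'$.

\textbf{Step 1: removal of a block of cohorts.} Since $r-l>\Gamma$, we can choose $0<\epsilon<\min\{T,a_2-a_1\}$ such that $J=[l+\epsilon,r-\epsilon]$ has length at least $\Gamma$. For $\sigma\in J$, put $\theta=\max\{0,\sigma+a_1\}$. For $t\in(\theta,\theta+\epsilon)$, the point $(t-\sigma,t)$ lies in $(a_1,a_2)\times(0,T)$. On these segments we set
\[
v_m(t-\sigma,t)=\pi_m(t-\sigma)(\Lambda u_\sigma)(t-\theta),\qquad u_\sigma=\frac{m(\theta-\sigma,\theta)}{\pi_m(\theta-\sigma)},
\]
and we set $v_m=0$ elsewhere. If the females are controlled, we define $v_f$ in the same way.

The function $u_\sigma$ is a bounded linear function of $m_0(-\sigma)$ if $\sigma<0$, and of $N(\sigma)$ if $\sigma\ge0$. The bound is uniform because $\pi_m(a_2)>0$. Hence the step-by-step construction of Proposition \ref{wp} defines the solution and the controls together, and the controls belong to $L^2$.

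Along each characteristic, $m/\pi_m$ solves the controlled heat equation. So, for a controlled sex, the cohorts in $J$ vanish at all ages $a>a_2$. All other cohorts evolve freely. By induction on the steps, $N\ge0$ and the controls are admissible. Moreover, a cohort $\sigma\ge0$ with $N(\sigma)=0$ receives no control and is identically zero. It follows that $Z=\{t\ge0:N(t)=0\}$ is barren.

\textbf{Step 2: end of the births.} If $t-I_m\subset Z\cup J$, then $t\ge l+c_2>0$ and $M(t)=0$. Therefore
\begin{equation}\label{mr}
t-I_m\subset Z\cup J\quad\Longrightarrow\quad t\in Z .
\end{equation}
There are three cases.
\begin{itemize}
\item Both sexes are controlled. Then \eqref{mr} also holds with $I_f$, so $Z\cup J$ is barren. As $|J|\ge g$, Proposition \ref{grow} applies to $Z\cup J$.
\item Only the males are controlled, and $|J|\ge g+|I_m|$. By \eqref{mr}, $Z$ contains $[\min J+c_2,\max J+c_1]$, which has length at least $g$. Proposition \ref{grow} applies to $Z$.
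\item Only the males are controlled, and $|J|\ge c_2$. By \eqref{mr}, Step 1 of the proof of Proposition \ref{grow} applies to $Z\cup J$.
\end{itemize}
In each case $N(t)=0$ for all large $t$. By \eqref{rep}, the population is extinguished. \qed

\subsection{Proof of Theorem \ref{t2}-(2)}

Let the data be positive, let the controls be admissible, and let $r-l<\Gamma$. Since $a_2\le b$, we have $N\ge0$, and condition (i) of Lemma \ref{surv} holds at all times. It suffices to find a set $V$, unbounded above, that satisfies condition (ii). Indeed $\B$ is then unbounded above, which excludes extinction.

\textbf{Case 1: both sexes are controlled.} Put $\eta=g-(r-l)>0$ and $V=V(l-\eta,\eta)$. This set is self-sustaining and does not meet $[l,r]$. Condition (ii) follows from \eqref{coh}.

\textbf{Case 2: only the males are controlled.} Put $\eta=g+|I_m|-(r-l)>0$ and
\[
V=(-\infty,l+c_2)\cup V(l+c_2-\eta,\eta).
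\]
This set is self-sustaining and $W_f=0$, so (ii) holds for the females. For the males, by \eqref{coh}, we need for each $t\in V$ an interval of ages $a\in I_m$ with $t-a\in V\setminus[l,r]$.

If $t<l+c_2$, the ages close to $c_2$ give $t-a<l$, and they are suitable.

If $t\ge l+c_2$, then Proposition \ref{line} gives $t>l+c_2-\eta+g=r+c_1$. Choose $y\in I_m$ with $t-y\in V$. If $t-y>r$, the ages close to $y$ are suitable. Otherwise $c_1<t-r\le c_2$. Since $r<l+c_2$, the ages slightly smaller than $t-r$ then give $t-a\in(r,l+c_2)\subset V$. \qed

\section{Proof of Theorem \ref{t3}}

We keep the notation of Section 3, so that $L=t_1-t_0$.

\subsection{Proof of Theorem \ref{t3}-(1)}

Let $V$ be the complement of the closed set
\[
\bigcup_{i,j\ge0}\big([t_0,t_1]+ic_2+jd_2\big).
\]
If $t\in V$, then $t-c_2\in V$ and $t-d_2\in V$, so $V$ is self-sustaining. It does not meet $[t_0,t_1]$. By \eqref{free} and Lemma \ref{surv}, $V\subset\B$.

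Put $k=\lceil c_2/L\rceil-1$. The intervals $[t_0,t_1]+jd_2$, for $0\le j<k$, have total length $kL<c_2$. So they miss some residue class modulo $c_2$. Let $\sigma$ be the element of this class in $[t_0+kd_2-c_2,\ t_0+kd_2)$. The intervals with $j\ge k$ lie to the right of $\sigma$, hence $\sigma\in V$. By \eqref{last},
\[
\tau-A\ge\sigma\ge t_0+\Big(\frac{c_2}{L}-1\Big)d_2-c_2 .
\]
This is the announced inequality. \qed

\subsection{Proof of Theorem \ref{t3}-(2)}

\textbf{Step 1: a lineage with some room.} Let $I_m^\eta=[c_1+\eta,c_2-\eta]$ and $I_f^\eta=[d_1+\eta,d_2-\eta]$, and let $g^\eta$ be their greatest common divisor. Let $\ell_1,\ell_2$ be the final forms for $R$. By the irrationality assumption, $\ell_1-\ell_2$ does not vanish at the corners $\zeta_1$ and $\zeta_2$, so it takes both signs on $R$. For small $\eta$, the algorithm therefore runs identically on $I_m^\eta\times I_f^\eta$, and Proposition \ref{euclid} gives $g^\eta\to g$.

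Since $L<g$, we can fix a small $\eta>0$ with $g^\eta\ge L+\eta$. Let $(s_n)$ be given by Proposition \ref{line} for the reduced windows, and put
\[
V=\bigcup_{n\in\Z}[t_0-\eta+s_n,\ t_0+s_n].
\]
This set does not meet $(t_0,t_1)$. For $t\in V$, the ages $a$ with $t-a\in V$ include an interval of length $\eta$ that meets $I_m^\eta$. Hence they fill a subset of $I_m^{\eta/2}$ of measure at least $\eta/2$. The same holds for $I_f^{\eta/2}$.

\textbf{Step 2: a uniform lower bound on the births.} Fix a ball $B$ with $\overline B\subset\Omega$. We show by steps of length $b$ that, if $\rho$ is large,
\begin{equation}\label{low}
N(t)\ge\chi_B\qquad\text{for all }t\in V\cap[0,\infty).
\end{equation}
The constants $\kappa_i>0$ below do not depend on $\rho$, $t$, $v_m$ or the data.

Let $t\in V\cap[0,\infty)$, and suppose that \eqref{low} holds up to time $t-b$. Let $a\in I_m^{\eta/2}$ with $t-a\in V$. Then \eqref{rep} and \eqref{free} give $m(a,t)\ge\kappa_1\chi_B$. For $a<t$ this follows from \eqref{low} and \eqref{IU}. For $a>t$ it follows from $m_0\ge\varphi$, because $\varphi$ is an eigenfunction and $t\le A$. The same bound holds for $f(a,t)$ when $a\in I_f^{\eta/2}$ and $t-a\in V$.

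By Step 1 and \eqref{free}, $M(t)\ge\kappa_2$ on $B$. Since $\beta_0$ is nondecreasing in $p\ge0$,
\[
N(t)\ge\rho\,\frac\eta2\,\kappa_1\min_{a\in I_f^{\eta/2}}\beta_0(a,\kappa_2)=\rho\kappa_3\quad\text{on }B .
\]
This proves \eqref{low} for $\rho\ge\rho_0:=1/\kappa_3$.

\textbf{Step 3: conclusion.} We have $s_n-s_{n-1}\le s_n-s_{n-P_f}\le d_2-\eta$. So $V$ meets every interval of length $d_2-\eta$ in a set of measure at least $\eta$. Thus, for each $t\ge0$, the ages $a\in[0,d_2-\eta]$ with $t-a\in V$ have measure at least $\eta$. For these ages, \eqref{rep}, \eqref{low} and $f_0\ge\varphi$ give $\int_\Omega f(a,t)\varphi\,dx\ge\kappa_4$. The Cauchy--Schwarz inequality ends the proof. \qed

\begin{remark}
The bound of Theorem \ref{t3}-(1) is nearly attained. Assume $(H_4)$, and let $c_2=Ph$ and $d_2=P'h$ with coprime integers $P,P'\ge2$. Let $h+2\epsilon<L<2h$, and apply Lemma \ref{stop} to $[t_0+\epsilon,t_1-\epsilon]$. By Sylvester's theorem \cite{RA}, every integer $n\ge(P-1)(P'-1)$ can be written $iP+jP'$ with $i,j\ge0$. We use this for the first $P$ such integers. If the windows are narrow enough, \eqref{echo} shows that there are no births on an interval of length $c_2$ starting at $t_0+\epsilon+(P-1)(P'-1)h$. The population is then extinct at time
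\[
A+t_0+\frac{c_2d_2}{h}-c_2-d_2+h+\epsilon .
\]
As $L\to h$ and $\epsilon\to0$, this exceeds the lower bound by $h$ only.
\end{remark}

\begin{remark}
Suppose that $(H_4)$ is dropped and that $a_2\le\min\{c_1,d_1\}$. For controls on the males with no sign constraint, Theorems \ref{t1}-(2) and \ref{t2}-(1) still place the minimal duration between $\max\{T_*,0\}$ and $\max\{T_*+2|I_m|,0\}$. We do not determine its exact value in that case. Nor do we treat the critical duration in Theorem \ref{t2}, or controls that make the density of fertile females negative.
\end{remark}

\end{document}
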